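\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fo}{f_{\rm o}}
\newcommand{\fe}{f_{\rm e}}
\newcommand{\Mo}{M_{\rm o}}
\newcommand{\Me}{M_{\rm e}}

\begin{document}

\title{Partial condition number for the equality constrained linear least squares problem under finite perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the largest change $\Omega(\eps)$ in a linear function of the equality constrained least squares solution when the data are perturbed by at most $\eps$ in the weighted Frobenius norm. The usual rank conditions are assumed. Li and Wang found a closed formula for the partial condition number $\lim_{\eps\to0}\Omega(\eps)/\eps$. We give a closed formula $\Phi(\eps)$ such that
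\[
\frac{\Phi(\eps)}{250(1+\gamma)^3}\le\Omega(\eps)\le\frac{\Phi(\eps)}{(1-\gamma)^3}
\qquad\text{whenever }\gamma=\eps\|G\|_2<1,
\]
where $G$ is the scaled solution operator. This holds for every problem, every linear function and all weights, and the upper bound becomes the formula of Li and Wang as $\eps\to0$. If $\gamma\ge1$, the worst-case relative error of the whole solution is already at least $1/500$. We then consider the whole solution of a problem whose weighted coefficient matrices have norm at most one. If $\chi$ is its relative condition number, the first order error bound holds up to a constant factor for $\eps=O(\chi^{-3})$, and the exponent $3$ cannot be lowered.

\medskip\noindent
\textbf{Keywords} Linear least squares problem $\cdot$ Equality constraint $\cdot$ Partial condition number $\cdot$ Rigorous perturbation bound $\cdot$ Worst-case error

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65F20 $\cdot$ 65F35 $\cdot$ 15A12 $\cdot$ 15A60
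\end{abstract}

\section{Introduction and preliminaries}

Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^s$, where $m+s\ge n\ge s\ge0$. Our subject is the equality constrained linear least squares problem
\begin{equation}\label{lse}
{\rm LSE:}\quad \min_{Bx=d}\|b-Ax\|.
\end{equation}
A norm without a subscript is the Euclidean norm of a vector or the spectral norm of a matrix. We always suppose that
\begin{equation}\label{rank}
{\rm rank}(B)=s,\qquad {\rm null}(A)\cap{\rm null}(B)=\{0\}.
\end{equation}
Then \eqref{lse} has exactly one solution \cite{Bjo,Cox}, namely
\[
x=(AP)^\dag b+B_A^\dag d,\qquad P=I_n-B^\dag B,\quad B_A^\dag=(I_n-(AP)^\dag A)B^\dag ,
\]
where $\dag$ marks the Moore--Penrose inverse. Its residual is $r=b-Ax$. The case $s=0$ is the ordinary linear least squares (LLS) problem.

Fix $L\in\mathbb R^{n\times k}$ and positive weights $\alpha_A,\alpha_B,\alpha_b,\alpha_d$. Consider the perturbations with
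\begin{equation}\label{ball}
\alpha_A^2\|\Delta A\|_F^2+\alpha_B^2\|\Delta B\|_F^2+\alpha_b^2\|\Delta b\|^2+\alpha_d^2\|\Delta d\|^2\le\eps^2
\end{equation}
that preserve \eqref{rank}, and write $\tilde x$ for the perturbed solution. Taking the supremum over these perturbations, we define
\begin{equation}\label{Omega}
\Omega(\eps)=\sup\|L^T(\tilde x-x)\|,\qquad \kappa=\lim_{\eps\to0}\Omega(\eps)/\eps .
\end{equation}
The limit $\kappa$ is the partial condition number, and $\Omega(\eps)/\eps$ is its counterpart for finite perturbations.

Partial condition numbers were introduced for linear systems by Cao and Petzold \cite{Cao}. Arioli, Baboulin and Gratton \cite{Ari} studied them for the LLS problem, using Gratton's weighted norm \cite{Grat}. For the LSE problem, Cox and Higham \cite{Cox} determined the condition number of $x$ within a small factor, and Malyshev \cite{Mal} obtained exact condition numbers in the Frobenius norm. Li and Wang \cite[Theorem 2.2]{LW} proved that $\kappa=\|C\|^{1/2}$ for an explicit $k\times k$ matrix $C$; this is the theorem that we strengthen. Later papers treat componentwise perturbations \cite{Diao}, compact forms and indefinite problems \cite{WLY}, constrained total least squares \cite{LJ} and double saddle point problems \cite{AK}. All these condition numbers describe the limit $\eps\to0$. Upper bounds for the error of the LSE solution can be found in \cite{Eld,Wed,Wei,GW,Han}. We know of no earlier bound that is shown to be attained within a constant factor, at finite $\eps$, for each individual problem.

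The distinction matters for constrained problems. In Example \ref{ex1} the data and the solution have norms of order one and $\eps\kappa<2.5\cdot10^{-6}$, yet $\Omega(\eps)\ge1/2$. In Example \ref{ex2}, $\eps\kappa$ exceeds $\Omega(\eps)$ by an arbitrarily large factor. Hence no constant multiple of $\eps\kappa$ describes $\Omega(\eps)$.

Our main result, Theorem \ref{main}, gives a closed formula $\Phi$ with
\begin{equation}\label{summary}
\frac{\Phi(\eps)}{250(1+\gamma)^3}\le\Omega(\eps)\le\frac{\Phi(\eps)}{(1-\gamma)^3}
\qquad\text{if}\quad
\gamma=\eps\left\|\left[\frac{(AP)^\dag}{\alpha_A},\frac{B_A^\dag}{\alpha_B}\right]\right\|<1 .
\end{equation}
It needs no assumption on the data beyond \eqref{rank}, and $\Phi(\eps)/\eps\to\|C\|^{1/2}$ as $\eps\to0$. We do not obtain the exact value of $\Omega(\eps)$, and the constant $250$, which occurs only in the lower bound, has not been optimized.

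Several ingredients come from earlier work. Perturbation identities based on the augmented system are used in \cite{Eld,Wed,GW}. The change of variables in Theorem \ref{exact} is a loop shifting transformation of the kind used in robust control \cite{ZDG}. Duality leading to a matrix of rank two is the first order technique of \cite{Grc,Diao}. The damping matrices in \eqref{RZ} resemble the one in the backward error estimate of Karlson and Wald\'en \cite{KW}. The new part is the two-sided estimate of the full nonlinear error, which rests on Lemmas \ref{upper} and \ref{lower}.

Section 2 derives an exact expression for the error and then the closed formula. Section 3 determines how small $\eps$ must be, in terms of the condition number alone, for the first order bound to be valid. Section 4 works out two examples.

We close this section with the notation for the augmented system. Put $p=m+s$ and
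\[
\mathcal A=\begin{bmatrix}\alpha_AA\\ \alpha_BB\end{bmatrix},\quad
c=\begin{bmatrix}\alpha_Ab\\ \alpha_Bd\end{bmatrix},\quad
E=\begin{bmatrix}\alpha_A\Delta A\\ \alpha_B\Delta B\end{bmatrix},\quad
e=\begin{bmatrix}\alpha_b\Delta b\\ \alpha_d\Delta d\end{bmatrix},
\]
\[
D=\diag(I_m,0_s),\qquad \Gamma=\diag(\beta_1I_m,\beta_2I_s),\qquad \beta_1=\alpha_A/\alpha_b,\quad\beta_2=\alpha_B/\alpha_d .
\]
Scaling $(A,b)$ by $\alpha_A$ and $(B,d)$ by $\alpha_B$ does not change $x$. The perturbed scaled data are $\mathcal A+E$ and $c+\Gamma e$, and \eqref{ball} reads $\|E\|_F^2+\|e\|^2\le\eps^2$. Define
\begin{equation}\label{GHQ}
\begin{gathered}
G=\left[\frac{(AP)^\dag}{\alpha_A},\frac{B_A^\dag}{\alpha_B}\right],\qquad
H=\frac{((AP)^TAP)^\dag}{\alpha_A^2},\qquad
W=\left[I_m-A(AP)^\dag,\,-\frac{\alpha_A}{\alpha_B}AB_A^\dag\right],\\
Q=W^TW,\qquad y=\alpha_AW^Tr,\qquad h=\|H\|^{1/2},\qquad q=\|Q\|^{1/2}.
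\end{gathered}
\end{equation}
The augmented matrix below is nonsingular if and only if \eqref{rank} holds. In that case (see \cite{Eld,Cox} or \cite[(1.4)]{Diao})
\begin{equation}\label{inv}
\begin{bmatrix}D&\mathcal A\\ \mathcal A^T&0\end{bmatrix}^{-1}=\begin{bmatrix}Q&G^T\\ G&-H\end{bmatrix},
\qquad
\begin{bmatrix}D&\mathcal A\\ \mathcal A^T&0\end{bmatrix}\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}c\\0\end{bmatrix}.
\end{equation}
Both $H$ and $Q$ are positive semidefinite. Since $A(AP)^\dag$ is the orthogonal projector onto the range of $AP$, we also have
\begin{equation}\label{orth}
QDG^T=0,\qquad (AP)^\dag r=0 .
\end{equation}
Finally, $\langle X,Y\rangle={\rm tr}(X^TY)$, the symbol $\preceq$ is the positive semidefinite order, and $\asymp$ means equality up to absolute constant factors.

\section{The partial condition number for finite perturbations}

For $F\in\mathbb R^{p\times n}$, the eigenvalues of $HF^TQF$ are nonnegative. We may therefore define
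\begin{equation}\label{NST}
\begin{gathered}
N=F(I+HF^TQF)^{-1}=(I+FHF^TQ)^{-1}F,\\
S=(I+F^TQFH)^{-1}F^TQF=F^TQN,\qquad T=(I+FHF^TQ)^{-1}FHF^T=NHF^T .
\end{gathered}
\end{equation}
For given $u\in\mathbb R^n$ and $v\in\mathbb R^p$, put
\begin{equation}\label{f}
f(F;x,y)=\fo+\fe,\qquad \fo=\langle N,\,yu^T-vx^T\rangle,\qquad \fe=-u^TSx-v^TTy .
\end{equation}
This function is linear in $(x,y)$. The part $\fo$ is odd in $F$, and $\fe$ is even. Our first theorem expresses the error through $f$, with no remainder.

\begin{theorem}\label{exact}
Suppose that $I+GE$ is nonsingular, and let $F=E(I+GE)^{-1}$. Then the perturbed problem satisfies \eqref{rank}. For $\zeta\in\mathbb R^k$, $u=HL\zeta$ and $v=G^TL\zeta$,
\begin{equation}\label{identity}
\zeta^TL^T(\tilde x-x)=v^T\Gamma e+f(F;x,y)+f(F;G\Gamma e,Q\Gamma e).
\end{equation}
\end{theorem}

\begin{proof}
Let $(\tilde y,\tilde x)$ solve the perturbed augmented system with a right-hand side $(\tilde c,0)$. Put $x_0=G\tilde c$, $y_0=Q\tilde c$, $w=E\tilde x$ and $z=E^T\tilde y$. Moving $w$ and $z$ to the right-hand side and applying \eqref{inv} gives
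\begin{equation}\label{tilde}
\tilde y=y_0-Qw-G^Tz,\qquad \tilde x=x_0-Gw+Hz .
\end{equation}
Thus $(I+GE)\tilde x=x_0+Hz$ and $(I+EG)^T\tilde y=y_0-Qw$. Since also $F=(I+EG)^{-1}E$, we get
\[
w=F(x_0+Hz),\qquad z=F^T(y_0-Qw).
\]
Substituting each equation into the other yields
\[
w=Nx_0+Ty_0,\qquad z=N^Ty_0-Sx_0 .
\]
If $\tilde c=0$, then $w$ and $z$ vanish, and by \eqref{tilde} so do $\tilde x$ and $\tilde y$. The perturbed augmented matrix is therefore nonsingular. If $\tilde c=c+\Gamma e$, then $x_0=x+G\Gamma e$ and $y_0=y+Q\Gamma e$, and \eqref{tilde} gives
\[
\zeta^TL^T(\tilde x-x_0)=u^Tz-v^Tw=f(F;x_0,y_0).
\]
Linearity of $f$ in $(x_0,y_0)$ completes the proof.
\end{proof}

It remains to estimate the rational function $f$ on a ball. For $\delta\ge0$, introduce the damping matrices
\begin{equation}\label{RZ}
R=(I_n+\delta^2q^2H)^{-1/2},\qquad Z=(I_p+\delta^2h^2Q)^{-1/2}.
\end{equation}
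For vectors or matrices $X_1$ and $X_2$ with $n$ and $p$ rows, let
\[
\nu_\delta(X_1,X_2)=\left\|\begin{bmatrix}qRX_1\\ hZX_2\end{bmatrix}\right\| .
\]
Increasing $\delta$ multiplies $R$ and $Z$ by contractions that commute with them. Consequently,
\begin{equation}\label{mono}
\|RX_1\|,\ \|ZX_2\|,\ \nu_\delta(X_1,X_2),\ \|ZXR\|\ \text{and}\ \|ZXR\|_F\ \text{are nonincreasing in }\delta .
\end{equation}

In the next two lemmas, $H$ and $Q$ are arbitrary positive semidefinite matrices, $x,u\in\mathbb R^n$ and $y,v\in\mathbb R^p$ are arbitrary vectors, $\delta>0$, and
\[
Y=Z(yu^T-vx^T)R .
\]
Both proofs use the following normalization. All quantities involved are continuous in $H$ and $Q$, so we may suppose that $qh>0$. Replace
\[
F\ \text{by}\ F/\delta,\quad H\ \text{by}\ \frac{\delta q}{h}H,\quad Q\ \text{by}\ \frac{\delta h}{q}Q,\quad
(x,u)\ \text{by}\ \sqrt{\frac{\delta q}{h}}\,(x,u),\quad (y,v)\ \text{by}\ \sqrt{\frac{\delta h}{q}}\,(y,v),
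\]
and $\delta$ by $1$. This preserves $R$, $Z$, $\fo$, $\fe$, $\delta Y$, $\delta\nu_\delta(x,y)$ and $\delta\nu_\delta(u,v)$. Hence it suffices to treat the case
\begin{equation}\label{normal}
\delta=1,\qquad \|H\|=\|Q\|=\omega>0,\qquad R=(I+\omega H)^{-1/2},\qquad Z=(I+\omega Q)^{-1/2}.
\end{equation}
In this case we write $x'=Rx$, $u'=Ru$, $y'=Zy$, $v'=Zv$ and $N'=Z^{-1}NR^{-1}$. Then $\fo=\langle N',Y\rangle$ and
\[
\Psi:=\nu_1(x,y)\,\nu_1(u,v)=\omega\left(\|x'\|^2+\|y'\|^2\right)^{1/2}\left(\|u'\|^2+\|v'\|^2\right)^{1/2}.
\]

\begin{lemma}\label{upper}
If $\|F\|_F\le\delta$, then
\[
|f(F;x,y)|\le\|F\|_F\|Y\|_F+(1+\sqrt2)\,\delta^2\nu_\delta(x,y)\,\nu_\delta(u,v).
\]
\end{lemma}

\begin{proof}
Assume \eqref{normal}, and let $J=F^TQF$, so that $0\preceq J\preceq\omega I$. For nonsingular $J$ we have $S=(J^{-1}+H)^{-1}$, and therefore
\begin{equation}\label{Sbound}
0\preceq S\preceq(\omega^{-1}I+H)^{-1}=\omega R^2 .
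\end{equation}
By continuity in $J$, this also holds for singular $J$. In the same way $0\preceq T\preceq\omega Z^2$. Hence
\begin{equation}\label{evenup}
|\fe|\le\omega\left(\|u'\|\|x'\|+\|v'\|\|y'\|\right)\le\Psi .
\end{equation}

To bound $\fo$, take a unit vector $\eta\in\mathbb R^n$, and put $t=(I+HJ)^{-1}R^{-1}\eta$ and $z=Jt$. Then
\[
R(t+Hz)=\eta,\qquad z=SR^{-1}\eta,\qquad \|z\|^2\le\omega\,t^Tz,\qquad \|N'\eta\|^2=\|Ft\|^2+\omega\,t^Tz .
\]
We claim that
\begin{equation}\label{tz}
t^Tz\le\omega,\qquad \|t\|^2+\omega\,t^Tz\le1+\omega^2 .
\end{equation}
The first inequality follows from $t^Tz\le(t+Hz)^Tz=\eta^TR^{-1}SR^{-1}\eta$ and \eqref{Sbound}. For the second, use an orthonormal eigenbasis of $H$. If $\mu\in[0,\omega]$ is the $j$th eigenvalue and $t_j,z_j$ are the $j$th coordinates, then
\begin{multline*}
(1+\omega^2)(t_j+\mu z_j)^2-(1+\omega\mu)(t_j^2+2\omega t_jz_j-z_j^2)\\
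=\frac{\omega-\mu}{\omega}(\omega t_j-z_j)^2+\left((1+\omega^2)\mu^2+\omega\mu+\frac\mu\omega\right)z_j^2\ge0 .
\end{multline*}
Dividing by $1+\omega\mu$ and summing over $j$ gives
\[
1+\omega^2\ge\|t\|^2+2\omega\,t^Tz-\|z\|^2\ge\|t\|^2+\omega\,t^Tz ,
\]
which proves \eqref{tz}.

We may assume $Y\ne0$. The row space of $Y$ has dimension at most two. Choose an orthonormal basis $\eta^{(1)},\eta^{(2)}$ of it such that $\eta^{(1)}$ maximizes $\|t\|$ among its unit vectors; omit $\eta^{(2)}$ if the dimension is one. Let $t^{(i)},z^{(i)}$ be the corresponding vectors, and let $\theta=\|F\|_F^2\le1$. The choice of $\eta^{(1)}$ gives $\sum_i\|Ft^{(i)}\|^2\le\theta\|t^{(1)}\|^2$. By \eqref{tz},
\[
\sum_i\|N'\eta^{(i)}\|^2\le\theta\|t^{(1)}\|^2+\omega\sum_i t^{(i)T}z^{(i)}
\le\theta(1+\omega^2)+(1-\theta)\omega^2+\omega^2=\theta+2\omega^2 .
\]
Since $\fo=\sum_i(N'\eta^{(i)})^TY\eta^{(i)}$, it follows that $|\fo|\le(\|F\|_F+\sqrt2\,\omega)\|Y\|_F$. Finally,
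\[
\omega\|Y\|_F\le\omega\left(\|y'\|\|u'\|+\|v'\|\|x'\|\right)\le\Psi .
\]
Together with \eqref{evenup}, this proves the lemma.
\end{proof}

The converse has to exclude cancellation among the terms of $f$.

\begin{lemma}\label{lower}
Let $\Mo$ and $\Me$ be the maxima of $|\fo|$ and $|\fe|$ over $\|F\|_F\le\delta$. Then
\[
\delta\|Y\|\le\tfrac54\Mo,\qquad \delta^2\nu_\delta(x,y)\,\nu_\delta(u,v)\le12\Mo+8\Me .
\]
\end{lemma}

\begin{proof}
Assume \eqref{normal}. Put $\tau=\sqrt{1+\omega^2}$, $H'=RHR$ and $Q'=ZQZ$, so that $\|H'\|=\|Q'\|=\omega/\tau^2\le1/2$. Let $\xi_0$ and $\eta_0$ be unit eigenvectors of $Q$ and $H$ for the eigenvalue $\omega$. Then $Z\xi_0=\xi_0/\tau$ and $R\eta_0=\eta_0/\tau$. For $F=ZXR$, \eqref{NST} gives
\begin{equation}\label{Nprime}
N'=X(I+H'X^TQ'X)^{-1}.
\end{equation}

\emph{Step 1: perturbations of rank one.} Let $X=t\xi\eta^T$ with $t>0$ and unit vectors $\xi,\eta$. Then
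\begin{equation}\label{rankone}
\|F\|_F=t\|Z\xi\|\|R\eta\|,\qquad \fo=\frac{t\,\xi^TY\eta}{1+t^2(\xi^TQ'\xi)(\eta^TH'\eta)} .
\end{equation}
The choice $t=1$ is always admissible, and the denominator is then at most $5/4$. This proves the first assertion.

\emph{Step 2: we show that}
\begin{equation}\label{tauY}
\tau\|Y\|\le8\Mo .
\end{equation}
For $\tau\le6$ this follows from Step 1, so let $\tau>6$. If $\xi=\xi_0$ or $\eta=\eta_0$, then $t=\tau$ is admissible in \eqref{rankone}, with a denominator of at most $2$. Thus
\begin{equation}\label{rowcol}
\tau\|Y^T\xi_0\|\le2\Mo,\qquad \tau\|Y\eta_0\|\le2\Mo .
\end{equation}
Next let $\xi\perp\xi_0$ and $\eta\perp\eta_0$ be unit vectors, if such vectors exist. Take
\[
X=\tau\,[\xi_0,\xi]\,\Theta\,[\eta_0,\eta]^T,\qquad \Theta=\begin{bmatrix}4/3&2/3\\2/3&0\end{bmatrix}.
\]
Then $F$ is a sum of three mutually orthogonal matrices of rank one, and $\|F\|_F^2\le16/(9\tau^2)+8/9<1$. Let $D_H=\diag(\omega/\tau^2,\eta^TH'\eta)$ and $D_Q=\diag(\omega/\tau^2,\xi^TQ'\xi)$. By \eqref{Nprime}, $N'=[\xi_0,\xi]\,\Xi\,[\eta_0,\eta]^T$, where
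\[
\Xi=\tau\left(\Theta^{-1}+\tau^2D_H\Theta^TD_Q\right)^{-1}
=\tau\begin{bmatrix}\frac43\mu_0&\frac32+\frac23\mu_1\\[2pt] \frac32+\frac23\mu_2&-3\end{bmatrix}^{-1}.
\]
Here $\mu_0=\omega^2/\tau^2\in[35/36,1]$, while $\mu_1=\omega\,\xi^TQ'\xi$ and $\mu_2=\omega\,\eta^TH'\eta$ lie in $[0,1]$. Therefore
\[
|\Xi_{22}|=\frac{\frac43\mu_0\,\tau}{4\mu_0+(\frac32+\frac23\mu_1)(\frac32+\frac23\mu_2)}
\ge\frac{(35/27)\,\tau}{4+(13/6)^2}>\frac\tau7 .
\]
Replacing $(\xi,\eta)$ by $(\iota_1\xi,\iota_2\eta)$ with $\iota_1,\iota_2=\pm1$ does not change $\Xi$. The average of $\iota_1\iota_2\fo$ over the four choices of signs is $\Xi_{22}\,\xi^TY\eta$. Hence $\tau|\xi^TY\eta|\le7\Mo$. With \eqref{rowcol} we obtain
\[
\|Y\|^2\le\|Y^T\xi_0\|^2+\|Y\eta_0\|^2+\|(I-\xi_0\xi_0^T)Y(I-\eta_0\eta_0^T)\|^2\le57\Mo^2/\tau^2,
\]
and \eqref{tauY} follows.

\emph{Step 3: the even part.} Interchanging $(H,x,u,F)$ with $(Q,y,v,F^T)$ preserves $|\fo|$, $\fe$, $\|Y\|$ and $\Psi$. So we may assume that
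\[
a:=\|u'\|\|x'\|\ge\|v'\|\|y'\| .
\]
After changing the sign of $(u,v)$ if necessary, we may also assume that $\vartheta:=(\xi_0^Tv')(\xi_0^Ty')\ge0$.

For a unit vector $\eta$, take $F=\xi_0\phi^T$ with $\phi=R\eta/\|R\eta\|$, and let $\mu=\phi^TH\phi\in[0,\omega]$. Since $1+\omega\mu=\|R\eta\|^{-2}$, we find
\[
S=\omega R\eta\eta^TR,\qquad T=\frac{\mu}{1+\omega\mu}\,\xi_0\xi_0^T=\omega\,\theta_\eta\,Z\xi_0\xi_0^TZ
\quad\text{with some }\theta_\eta\in[0,1].
\]
With $M=\Me/\omega$, this gives
\begin{equation}\label{eventest}
\left|(\eta^Tu')(\eta^Tx')+\theta_\eta\vartheta\right|\le M\qquad\text{for all unit vectors }\eta .
\end{equation}
Let $\lambda_1=u'^Tx'$ and $\lambda_2=v'^Ty'$. The nonzero eigenvalues of $(u'x'^T+x'u'^T)/2$ are the nonzero numbers among $(\lambda_1\pm a)/2$. Inserting the corresponding eigenvectors into \eqref{eventest} yields
\[
(a+\lambda_1)/2\le M,\qquad (a-\lambda_1)/2-\vartheta\le M .
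\]
Each of these inequalities is trivial if its first term is zero. The same description of eigenvalues, applied to $v'$ and $y'$, shows that $\vartheta\le(\lambda_2+a)/2$. It follows that
\[
-\lambda_1\ge a-2M,\qquad \lambda_2\ge-\lambda_1-2M\ge a-4M .
\]
If $a>4M$, then $u'$ and $y'$ are nonzero, and
\[
y'^TYu'=\|y'\|^2\|u'\|^2-\lambda_1\lambda_2\ge\|y'\|^2\|u'\|^2+(a-4M)^2\ge2\|y'\|\|u'\|(a-4M).
\]
Thus $2a\le8M+\|Y\|$, and this is also true if $a\le4M$. Moreover, $\bigl|\|y'\|\|u'\|-\|v'\|\|x'\|\bigr|\le\|Y\|$. Consequently,
\begin{align*}
\Psi&=\omega\left[(\|u'\|\|x'\|+\|v'\|\|y'\|)^2+(\|y'\|\|u'\|-\|v'\|\|x'\|)^2\right]^{1/2}\\
&\le\omega\left[(8M+\|Y\|)^2+\|Y\|^2\right]^{1/2}\le8\Me+\sqrt2\,\omega\|Y\| .
\end{align*}
By \eqref{tauY}, the last term is at most $8\sqrt2\,\Mo\le12\Mo$.
\end{proof}

We return to the LSE problem, so that $x$ is again its solution and $y,G,H,Q$ are given by \eqref{GHQ}. With $R$ and $Z$ as in \eqref{RZ}, define
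\begin{equation}\label{Phi}
\Phi(\delta)=\delta\|C_\delta\|^{1/2}+\delta^2\rho_\delta ,
\end{equation}
where
\begin{align}
C_\delta&=L^T\Big(\|Zy\|^2HR^2H+\|Rx\|^2GZ^2G^T+G\Gamma^2G^T\nonumber\\
&\qquad\qquad-HR^2xy^TZ^2G^T-GZ^2yx^TR^2H\Big)L,\label{Cdelta}\\
\rho_\delta&=\tfrac52\big(\nu_\delta(x,y)+\delta\,\nu_\delta(G\Gamma,Q\Gamma)\big)\,\nu_\delta(HL,G^TL)\nonumber\\
&\qquad\qquad+\|ZQ\Gamma\|\|RHL\|+\|RG\Gamma\|\|ZG^TL\| .\label{rho}
\end{align}

\begin{theorem}\label{main}
Assume \eqref{rank}, let $\eps>0$, and put $\gamma=\eps\|G\|$. Then
\begin{equation}\label{mainlow}
\Omega(\eps)\ge\frac1{250}\,\Phi\!\left(\frac{\eps}{1+\gamma}\right)\ge\frac{\Phi(\eps)}{250(1+\gamma)^3}.
\end{equation}
If $\gamma<1$, then every perturbation satisfying \eqref{ball} preserves \eqref{rank}, and
\begin{equation}\label{mainup}
\Omega(\eps)\le\Phi\!\left(\frac{\eps}{1-\gamma}\right)\le\frac{\Phi(\eps)}{(1-\gamma)^3}.
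\end{equation}
\end{theorem}

\begin{proof}
Let $\zeta\in\mathbb R^k$ be a unit vector, and put $u=HL\zeta$, $v=G^TL\zeta$ and $Y=Z(yu^T-vx^T)R$. Expanding $\|Y\|_F^2$ shows that
\begin{equation}\label{quad}
\zeta^TC_\delta\zeta=\|Y\|_F^2+\|\Gamma v\|^2 .
\end{equation}
By \eqref{mono} and \eqref{quad}, $\Phi(t\delta)\le t^3\Phi(\delta)$ for $t\ge1$. This gives the second inequality in each of \eqref{mainlow} and \eqref{mainup}. For $e\in\mathbb R^p$ we write
\[
Y_e=(ZQ\Gamma e)(Ru)^T-(Zv)(RG\Gamma e)^T .
\]

\emph{The upper bound.} Let $\gamma<1$ and $\delta=\eps/(1-\gamma)$. Under \eqref{ball} we have $\|GE\|\le\gamma$. So Theorem \ref{exact} applies, and $\|F\|_F^2+\|e\|^2\le\delta^2$. Apply Lemma \ref{upper} to the last two terms of \eqref{identity}. Since $1+\sqrt2<5/2$,
\begin{align*}
|\zeta^TL^T(\tilde x-x)|&\le\|e\|\|\Gamma v\|+\|F\|_F\|Y\|_F+\delta\|Y_e\|_F\\
&\quad+\tfrac52\delta^2\big(\nu_\delta(x,y)+\nu_\delta(G\Gamma e,Q\Gamma e)\big)\nu_\delta(u,v).
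\end{align*}
By \eqref{quad} and the Cauchy--Schwarz inequality, the first two terms add up to at most $\delta\|C_\delta\|^{1/2}$. As $\|e\|\le\delta$, the others add up to at most $\delta^2\rho_\delta$. This proves \eqref{mainup}.

\emph{The lower bound.} Now let $\delta=\eps/(1+\gamma)$, so that $\delta\|G\|=\gamma/(1+\gamma)<1$, and write $\Omega=\Omega(\eps)$. Given $F$ and $e$ with $\|F\|_F^2+\|e\|^2\le\delta^2$, put $E=F(I-GF)^{-1}$. Then $\|E\|_F\le(1+\gamma)\|F\|_F$, so \eqref{ball} holds. Also $I+GE=(I-GF)^{-1}$ and $E(I+GE)^{-1}=F$. Theorem \ref{exact} therefore gives
\begin{equation}\label{test}
\left|v^T\Gamma e+f(F;x,y)+f(F;G\Gamma e,Q\Gamma e)\right|\le\Omega\qquad\text{if }\|F\|_F^2+\|e\|^2\le\delta^2 .
\end{equation}
We use this to bound the terms of $\Phi(\delta)$ one at a time.

Taking $F=0$ gives $\delta\|\Gamma v\|\le\Omega$. Taking $e=0$ and comparing $F$ with $-F$ shows that the odd and even parts of $f(F;x,y)$ are bounded by $\Omega$. Apply Lemma \ref{lower}, use $\|Y\|_F\le\sqrt2\|Y\|$ and \eqref{quad}, and maximize over $\zeta$. The result is
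\begin{equation}\label{l1}
\delta\|C_\delta\|^{1/2}\le\sqrt{33/8}\;\Omega\le3\Omega,\qquad
\delta^2\nu_\delta(x,y)\,\nu_\delta(HL,G^TL)\le20\Omega .
\end{equation}

Next let $\|e\|=\delta/\sqrt2$ and $\|F\|_F\le\delta/\sqrt2$. Comparing $e$ with $-e$ in \eqref{test} gives $|v^T\Gamma e+f(F;G\Gamma e,Q\Gamma e)|\le\Omega$. Hence the odd part of $f(F;G\Gamma e,Q\Gamma e)$ is bounded by $\Omega$, and its even part by $(1+1/\sqrt2)\Omega$. Apply Lemma \ref{lower} with the radius $\delta/\sqrt2$, and then use \eqref{mono} to return to the damping matrices for $\delta$. With $\Lambda=\max_{\|e\|=1}\|Y_e\|$, we get
\begin{equation}\label{l2}
\delta^2\Lambda\le\tfrac52\Omega,\qquad
\delta^3\nu_\delta(G\Gamma,Q\Gamma)\,\nu_\delta(HL,G^TL)\le2\sqrt2\,(20+4\sqrt2)\,\Omega\le73\Omega .
\end{equation}

It remains to separate the two terms of $Y_e$. We claim that
\begin{equation}\label{sep}
\|Zv\|\|RG\Gamma\|\le\Lambda+\|G\|\|\Gamma v\| .
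\end{equation}
Suppose first that $\beta_2\le\beta_1$. If $GD\ne0$, the norm of $RG\Gamma D=\beta_1RGD$ is attained at a unit vector $e$ in the range of $DG^T$. For this vector $De=e$, and $Q\Gamma e=0$ by \eqref{orth}. Hence $\|Zv\|\|RG\Gamma D\|\le\Lambda$, which is also true if $GD=0$. In addition,
\[
\|Zv\|\|RG\Gamma(I-D)\|\le\beta_2\|v\|\|G\|\le\|\Gamma v\|\|G\| ,
\]
and \eqref{sep} follows. Suppose now that $\beta_1<\beta_2$. By \eqref{orth}, $QDv=0$ and $ZDv=Dv$. Thus $(Dv)^TY_e=-\|Dv\|^2(RG\Gamma e)^T$, and so $\|Dv\|\|RG\Gamma\|\le\Lambda$. In addition,
\[
\|(I-D)v\|\|RG\Gamma\|\le\beta_2\|(I-D)v\|\|G\|\le\|\Gamma v\|\|G\| .
\]
Since $\|Zv\|\le\|Dv\|+\|(I-D)v\|$, we again obtain \eqref{sep}.

The definition of $Y_e$ gives $\|Ru\|\|ZQ\Gamma\|\le\Lambda+\|Zv\|\|RG\Gamma\|$, and we have $\delta^2\|G\|\|\Gamma v\|\le\Omega$. Combining these facts with \eqref{l2} and \eqref{sep}, and maximizing over $\zeta$, we arrive at
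\begin{equation}\label{l3}
\delta^2\|RG\Gamma\|\|ZG^TL\|\le\tfrac72\Omega,\qquad \delta^2\|ZQ\Gamma\|\|RHL\|\le6\Omega .
\end{equation}
By \eqref{l1}, \eqref{l2} and \eqref{l3},
\[
\Phi(\delta)\le\left(3+\tfrac52(20+73)+6+\tfrac72\right)\Omega=245\,\Omega .\qedhere
\]
\end{proof}

\begin{remark}\label{limit}
As $\eps\to0$, the right-hand side of \eqref{identity} equals $v^T\Gamma e+\langle E,yu^T-vx^T\rangle+O(\eps^2)$. By \eqref{quad},
\[
\kappa=\|C_0\|^{1/2}=\lim_{\eps\to0}\Phi(\eps)/\eps ,
\]
so \eqref{mainup} is asymptotically exact. Write $H_0=((AP)^TAP)^\dag$ and $\lambda=(AB_A^\dag)^Tr$. By \eqref{orth}, $y^T=[\alpha_Ar^T,-\alpha_A^2\lambda^T/\alpha_B]$, and \eqref{Cdelta} becomes
\begin{align*}
C_0=L^T\bigg(&\Big(\frac{\|r\|^2}{\alpha_A^2}+\frac{\|\lambda\|^2}{\alpha_B^2}\Big)H_0^2
+\Big(\frac{\|x\|^2}{\alpha_A^2}+\frac1{\alpha_b^2}\Big)H_0
+\Big(\frac{\|x\|^2}{\alpha_B^2}+\frac1{\alpha_d^2}\Big)B_A^\dag(B_A^\dag)^T\\
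&+\frac{H_0x(B_A^\dag\lambda)^T+(B_A^\dag\lambda)x^TH_0}{\alpha_B^2}\bigg)L .
\end{align*}
This is the matrix $C$ of \cite[Theorem 2.2]{LW}. Like that formula, \eqref{Phi} contains no Kronecker product.
\end{remark}

\begin{remark}
For the LLS problem, $G=A^\dag/\alpha_A$, $h=\|G\|$ and $q\le1$. The condition $\gamma<1$ then says exactly that all perturbed matrices have full column rank. Let $\gamma\le1/2$ and $\delta=\eps$. The singular values of $R$ and $Z$ lie in $[2/\sqrt5,1]$, and $\|HL\|\le h\|G^TL\|$. Hence $\|C_\eps\|^{1/2}\asymp\kappa$ and $\nu_\eps(HL,G^TL)\asymp h\|G^TL\|$. Since $(\|x\|^2+\beta_1^2)^{1/2}\|G^TL\|\le\kappa$, all contributions to $\eps^2\rho_\eps$ that do not involve $y$ are $O(\gamma\eps\kappa)$. Theorem \ref{main} thus gives
\[
\Omega(\eps)\asymp\eps\kappa+\frac{\eps^2}{\alpha_A^2}\|r\|\,\|A^\dag\|^2\,\|L^TA^\dag\| ,
\]
where $\kappa$ is the partial condition number of \cite{Ari}.
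\end{remark}

For $s>0$, we do not claim that $1/\|G\|$ is the distance to the problems that violate \eqref{rank}. However, beyond this radius a small relative error in the whole solution can no longer be guaranteed.

\begin{corollary}
If $L=I_n$ and $\eps\|G\|\ge1$, then $\Omega(\eps)\ge\|x\|/500$.
\end{corollary}

\begin{proof}
Since $\Omega$ is nondecreasing, we may take $\gamma=1$. By \eqref{mainlow}, it suffices to show that $\Phi(\delta)\ge\|x\|/2$ for $\delta=1/(2\|G\|)$. Let $\omega=\delta qh$ and $\tau=\sqrt{1+\omega^2}$. Then $\|Rx\|\ge\|x\|/\tau$, $\|RH\|=h^2/\tau$ and $\delta\|ZG^T\|\ge1/(2\tau)$. In \eqref{quad}, choose a vector $\zeta$ at which $\|ZG^T\|$ is attained. This gives
\[
\delta\|C_\delta\|^{1/2}\ge\frac{\|x\|}{2\tau^2}-\frac{\delta h^2\|Zy\|}{\tau}.
\]
Keeping only the upper blocks, or only the lower blocks, in $\nu_\delta$ gives
\[
\tfrac52\,\delta^2\nu_\delta(x,y)\,\nu_\delta(H,G^T)\ge\tfrac52\max\left\{\frac{\omega^2\|x\|}{\tau^2},\frac{\delta h^2\|Zy\|}{2\tau}\right\}
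\ge\frac{\omega^2\|x\|}{2\tau^2}+\frac{\delta h^2\|Zy\|}{\tau}.
\]
The two lower bounds add up to $\|x\|/2$.
\end{proof}

\section{The range of validity of the first order bound}

In this section $L=I_n$, $x\ne0$, and
\begin{equation}\label{rel}
\alpha_A\|A\|\le1,\qquad\alpha_B\|B\|\le1 .
\end{equation}
This includes the usual relative weights $\alpha_A=1/\|A\|_F$ and $\alpha_B=1/\|B\|_F$. The weights $\alpha_b$ and $\alpha_d$ are arbitrary. We call $\chi=\kappa/\|x\|$ the relative condition number. One might expect $\eps\kappa$ to be a reliable bound as soon as $\eps\chi$ is small. The next theorem shows that, if only $\chi$ is known, the quantity to control is $\eps\chi^3$.

\begin{theorem}\label{cubic}
Assume \eqref{rank}, \eqref{rel}, $L=I_n$ and $x\ne0$. Then $\chi\ge1$, and
\begin{equation}\label{cubicup}
\Omega(\eps)\le\eps\kappa\,(1+25\,\eps\chi^3)\qquad\text{for }0<\eps\le\frac1{10\chi^2}.
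\end{equation}
Conversely, for every $\chi\ge\sqrt6$ there is a problem that satisfies these assumptions, has relative condition number $\chi$, and has
\begin{equation}\label{cubiclow}
\Omega(\eps)\ge\eps\kappa\cdot\frac{\eps\chi^3}{7}\qquad\text{for }0<\eps\le\frac1{10\chi^2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $A_1=\alpha_AA$, $B_1=\alpha_BB$, $r_1=\alpha_Ar$ and $g=\|B_1^\dag\|$, with $g=0$ if $s=0$. By \eqref{quad} and Remark \ref{limit},
\[
\kappa^2=\max_{\|\zeta\|=1}\left(\|yu^T-vx^T\|_F^2+\|\Gamma v\|^2\right).
\]
In particular $\|G\Gamma\|\le\kappa$, and so $h\beta_1\le\kappa$. The first $m$ rows of $yu^T-vx^T$ form the matrix $r_1(H\zeta)^T-((A_1P)^\dag)^T\zeta x^T$, whose two terms are orthogonal by \eqref{orth}. Taking for $\zeta$ a dominant eigenvector of $H$ gives
\[
h\left(\|x\|^2+h^2\|r_1\|^2\right)^{1/2}\le\kappa .
\]
If $\zeta$ lies in the range of $B^T$, then $u=0$ and $v^T=[0,\zeta^TB_1^\dag]$. This gives $g\|x\|\le\kappa$ and $g\beta_2\le\kappa$. Thus $h\le\chi$ and $g\le\chi$. By \eqref{rel}, $g\ge1$ if $s>0$ and $h\ge1$ if $s<n$. Hence $\chi\ge1$.

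Next,
\[
W=(I-A(AP)^\dag)\,[I,-A_1B_1^\dag],\qquad G=(A_1P)^\dag[I,-A_1B_1^\dag]+B_1^\dag[0,I],
\]
and the two terms of $G$ have orthogonal ranges. Therefore
\[
q^2\le1+g^2\le2\chi^2,\qquad \|G\|^2\le h^2(1+g^2)+g^2\le3\chi^4,
\]
\[
h\|Q\Gamma\|\le qh\,(\beta_1^2+\beta_2^2g^2)^{1/2}\le2\chi^2\kappa .
\]
Using also $\|y\|\le q\|r_1\|$ and \eqref{mono}, we obtain for every $\delta$
\[
\nu_\delta(H,G^T)\le\sqrt5\,\chi^2h,\qquad h\,\nu_\delta(x,y)\le\sqrt2\,\chi\kappa,\qquad h\,\nu_\delta(G\Gamma,Q\Gamma)\le\sqrt6\,\chi^3\kappa .
\]
Substitution into \eqref{rho} gives
\[
\rho_\delta\le\left(\tfrac52\sqrt5\,\big(\sqrt2+\sqrt6\,\delta\chi^2\big)+2+\sqrt3\right)\chi^3\kappa .
\]
Let $\eps\chi^2\le1/10$. Then $\gamma\le\sqrt3\,\eps\chi^2\le\sqrt3/10$, and $\delta=\eps/(1-\gamma)$ satisfies $\delta\le\eps(1+2.1\,\eps\chi^2)\le1.21\,\eps$. Hence $\rho_\delta\le14\chi^3\kappa$. Since $\|C_\delta\|^{1/2}\le\kappa$, \eqref{mainup} yields
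\[
\Omega(\eps)\le\eps\kappa\left(1+2.1\,\eps\chi^2+21\,\eps\chi^3\right),
\]
which implies \eqref{cubicup}.

For the converse, take unit weights, $0<\sigma\le1/2$, and
\begin{equation}\label{family}
A=\begin{bmatrix}0&1&0\\0&0&\sigma\end{bmatrix},\quad
B=\begin{bmatrix}1&0&0\\0&\sigma&0\end{bmatrix},\quad
b=\begin{bmatrix}1\\0\end{bmatrix},\quad d=\begin{bmatrix}1\\\sigma\end{bmatrix}.
\end{equation}
Then $x=[1,1,0]^T$, $r=0$ and $C_0=3\diag(1,\sigma^{-2},\sigma^{-2})$. So $\kappa=\sqrt3/\sigma$, and $\chi=\sqrt{3/2}/\sigma$ takes every value in $[\sqrt6,\infty)$. Add $t=\eps/\sqrt2$ to the entries $B_{23}$ and $d_2$. The conditions \eqref{rank} remain valid. The constraints become $\tilde x_1=1$ and $\tilde x_2-1=t(1-\tilde x_3)/\sigma$, so $\tilde x_3$ minimizes $t^2(1-\tilde x_3)^2/\sigma^2+\sigma^2\tilde x_3^2$. Thus
\begin{equation}\label{x3}
\Omega(\eps)\ge\tilde x_3=\frac{t^2}{t^2+\sigma^4}.
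\end{equation}
For $\eps\le1/(10\chi^2)=\sigma^2/15$, this is at least $0.49\,\eps^2/\sigma^4$. Since $\kappa\chi^3<3.2/\sigma^4$, we obtain \eqref{cubiclow}.
\end{proof}

\begin{remark}
By \eqref{cubicup}, $\Omega(\eps)\le2\eps\kappa$ whenever $\eps\le1/(25\chi^3)$. On the other hand, let $\eps=\chi^{-a}$ with $2<a<3$. By \eqref{cubiclow}, the ratio $\Omega(\eps)/(\eps\kappa)$ is then unbounded as $\chi\to\infty$, although the predicted relative error $\eps\chi$ tends to zero. So the exponent $3$ is the smallest possible.
\end{remark}

\section{Examples}

Both examples are evaluated analytically. They use unit weights and $L=I_3$.

\begin{example}\label{ex1}
In \eqref{family}, take $\sigma=10^{-6}$ and add $10^{-12}$ to $B_{23}$ and $d_2$. Then $\eps=\sqrt2\cdot10^{-12}$, and the first order bound is $\eps\kappa=\sqrt6\cdot10^{-6}$. By \eqref{x3}, however, the third component of the solution moves from $0$ to $1/2$. Here $\gamma=\sqrt2\cdot10^{-6}$, so this failure occurs well inside the range covered by \eqref{summary}.
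\end{example}

\begin{example}\label{ex2}
In \eqref{family}, replace $b$ by $[1+\varrho,0]^T$ with $\varrho\ge0$. The solution is unchanged, and $\|r\|=\varrho$. With $w=[1,0,0,-1/\sigma]^T$, we have
\[
Q=ww^T,\qquad y=\varrho w,\qquad H=\diag(0,0,\sigma^{-2}),\qquad
G=\begin{bmatrix}0&0&1&0\\0&0&0&1/\sigma\\0&1/\sigma&0&0\end{bmatrix}.
\]
Let $\delta=\eps\le\sigma/2$, so that $\gamma\le1/2$, and put $\tau=(1+\eps^2q^2h^2)^{1/2}\asymp1+\eps/\sigma^2$. Then $R=\diag(1,1,1/\tau)$ and $Zw=w/\tau$. The last two terms of \eqref{Cdelta} vanish, and
\[
\|C_\eps\|^{1/2}\asymp\frac1\sigma+\frac{\varrho}{\sigma^3\tau^2},\qquad
\nu_\eps(x,y)+\eps\,\nu_\eps(G,Q)\asymp\frac1\sigma+\frac{\varrho}{\sigma^2\tau},\qquad
\nu_\eps(H,G^T)\asymp\frac1{\sigma^3\tau}.
\]
The last two terms of \eqref{rho} are $O(\sigma^{-4}\tau^{-1})$. Theorem \ref{main} now gives, uniformly in $\sigma$, $\varrho$ and $\eps\le\sigma/2$,
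\[
\Omega(\eps)\asymp\frac\eps\sigma+\frac{\eps\,(\eps+\varrho\sigma)}{\sigma^2(\sigma^2+\eps)},
\qquad\text{whereas}\qquad
\eps\kappa\asymp\frac\eps\sigma+\frac{\eps\varrho}{\sigma^3}.
\]
For $\varrho=0$, the worst-case error has order $\eps/\sigma$ up to $\eps=\sigma^3$, order $\eps^2/\sigma^4$ between $\sigma^3$ and $\sigma^2$, and order $\eps/\sigma^2$ afterwards. In the last range, $\eps\kappa$ is too small by a factor of order $1/\sigma$. For $\varrho=1$ and $\eps=\sigma/2$, it is too large by a factor of the same order. Hence a two-sided estimate cannot be obtained by adding nonnegative terms to $\eps\kappa$. The first order term itself has to be damped, as it is in \eqref{Cdelta}.
\end{example}

\end{document}
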